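\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}

\title{A Short Proof of the Exact Safety Conditions for\\ ReLU Neural Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control barrier function certifies safety by describing a set of safe states in which a controller can keep the system. For barrier functions given by ReLU networks, Zhang, Wu, Vorobeychik and Clark found exact safety conditions and a procedure for verifying them. The known proofs compute tangent cones of the certified set and then quote a Nagumo-type invariance theorem. This paper gives a short proof that needs neither step. The conditions provide a line segment inside the set at each boundary point, and this alone shows that the squared distance $\rho$ from the state to the set obeys $\dot\rho\le 2K\rho$ under an explicit policy. Faces and corners are handled together, and nothing is assumed about the network. The original statements omit regularity hypotheses and one containment check. We supply these and show by examples that the statements are false without them.
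\end{abstract}

\section{Introduction}
An autonomous system is safe if its state never leaves a prescribed region. A control barrier function (CBF) $b$ certifies this when the set $\D=\{x:b(x)\ge0\}$ lies in the safe region and can be made invariant by feedback \cite{ames}. Neural networks are an expressive source of candidates, known as neural CBFs (NCBFs) \cite{dawson}, but a trained candidate still has to be verified. With ReLU activations $\D$ has corners, and the usual test on the gradient of $b$ does not apply there. Zhang, Wu, Vorobeychik and Clark \cite{zwvc} gave conditions that remain exact at the corners. Their main result has three forms: a criterion for a given policy (their Lemma~2), a criterion for $b$ to be a valid CBF (their Proposition~1), and correctness of a verification algorithm (their Theorem~2).

In this paper, we prove all three forms directly. The set $\D$ is a finite union of polyhedra, and the conditions of \cite{zwvc} say that at each $p\in\D$ some admissible velocity $v$ keeps a short segment $p+\tau v$ in one of them. If $p$ is a point of $\D$ nearest to the state $x$, this segment cannot approach $x$, so $(x-p)^Tv\le0$. Now apply at $x$ the input that was chosen for $p$. The squared distance $\rho$ from $x$ to $\D$ satisfies
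\[
\dot\rho=2(x-p)^T\dot x\le 2(x-p)^T(\dot x-v)\le 2K\rho ,
\]
where $K$ is a Lipschitz constant, and so $\rho$ stays at zero. Together with Farkas' lemma, this proves that the invariance test is sound. No tangent cone formula, invariance theorem or lemma of \cite{zwvc} is quoted.

The statements in \cite{zwvc} carry no regularity hypotheses, and read literally they are false. For a given policy we assume what Nagumo's theorem assumes, namely a continuous closed loop with unique solutions. For the existence of a policy we assume locally Lipschitz dynamics and a local bound on the inputs that are needed. The bound is automatic if the input set is bounded, if the input matrix is constant, or if some continuous policy makes $\D$ invariant. We also add a necessary check to the containment test. None of these additions can be dropped (Section~\ref{sec:examples}).

\medskip\noindent\textbf{Related Work}
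The proof in \cite{zwvc} shows that the Bouligand tangent cone of $\D$ is a union of cones, evaluates each one by a quoted formula, and applies Nagumo's theorem \cite{nagumo,blanchini}. It then treats activation regions and their intersections in separate lemmas. The verifier of \cite{seev} relies on that result. Ren et al.\ \cite{ren} obtain a cheaper exact test for locally Lipschitz systems without inputs, assuming that $\D$ is the closure of its interior and that $\partial\D=\{b=0\}$. They compute both the Bouligand and the Clarke cone and quote an invariance theorem from \cite{clsw}. Our additional containment check is their Proposition~4, applied to each component of the unsafe set.

The ideas that we use are classical. Differentiating the distance to a nearest point is the standard proof of the Bony--Brezis theorem \cite{bony,brezis,redheffer}. Choosing the input at a nearest point, and the discrete estimate in Lemma~\ref{lem:viable}, come from the extremal aiming of Krasovskii and Subbotin \cite{ks} and the proximal aiming of \cite[Ch.~4]{clsw}. See \cite{crandall} for continuous vector fields and \cite{nq} for feedbacks that make a viable set invariant. That a polyhedron coincides locally with a cone is also standard \cite{rw}. The contribution here is to apply these ideas directly to the inequalities of \cite{zwvc}, and to identify hypotheses under which the results hold.

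\medskip\noindent\textbf{Organization}
Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:conditions} states the exact conditions, and Section~\ref{sec:verification} the verification theorem. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:supp}.

\section{Model and Preliminaries}\label{sec:model}
This section defines the system and its safety properties, and then describes $\D$ in terms of the network.

\subsection{System Model and Safety Definition}
The system is
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\qquad u\in\U=\{u\in\R^m:Au\le c\},
\end{equation}
where $f$ and $g$ are continuous and $\U$ is nonempty. A \emph{trajectory} is an absolutely continuous curve on an interval $[0,T]$, $T>0$, that satisfies \eqref{eq:dyn} almost everywhere. A \emph{policy} is any function $\mu:\R^n\to\U$. The safe region is $\C=\{x:h(x)\ge0\}$ for an arbitrary function $h$. Norms are Euclidean.

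\begin{definition}\label{def:invariant}
A set $\D$ is \emph{positive invariant} under $\mu$ if every trajectory with $x(0)\in\D$ and $u(t)=\mu(x(t))$ stays in $\D$. It is \emph{viable} if every point of $\D$ is the initial state of a trajectory that stays in $\D$ and has a bounded measurable input.
\end{definition}

\subsection{Neural Network Background and Notation}
Let $\sigma(s)=\max\{0,s\}$, applied entrywise. The network has pre-activations $a_i=(a_{ij})_j$ and output $b$ given by
\[
a_{1j}=W_{1j}^Tx+r_{1j},\qquad a_{ij}=W_{ij}^T\sigma(a_{i-1})+r_{ij}\quad(2\le i\le L),\qquad b=\Omega^T\sigma(a_L)+\psi .
\]
From now on $\D=\{x:b(x)\ge0\}$. This set is closed, and we ignore the trivial case in which it is empty.

A point $x$ \emph{activates} a set $\bS$ of neurons if $a_{ij}(x)\ge0$ for $(i,j)\in\bS$ and $a_{ij}(x)\le0$ for $(i,j)\notin\bS$. We write $\overline{\mathcal X}(\bS)$ for the set of such points, $\bS(x)$ for the collection of sets that $x$ activates, and $\bT(x)=\{(i,j):a_{ij}(x)=0\}$.

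\emph{Freezing} the network at $\bS$ means replacing $\sigma$ by the identity at the neurons in $\bS$ and by zero at the others. The frozen pre-activations $a^{\bS}_{ij}$ and output $b^{\bS}$ are affine in $x$. Their gradients are the vectors written $\overline{\mathbf W}_{i-1}(\bS)W_{ij}$ and $\overline W(\bS)$ in \cite{zwvc}. Let $\mathcal L(\bS)$ be the list of affine functions
\[
a^{\bS}_{ij}\ \ \text{for }(i,j)\in\bS,\qquad -a^{\bS}_{ij}\ \ \text{for }(i,j)\notin\bS,\qquad b^{\bS},
\]
and let $P(\bS)=\{x:\ell(x)\ge0\text{ for all }\ell\in\mathcal L(\bS)\}$.

\begin{lemma}\label{lem:pieces}
We have $P(\bS)=\overline{\mathcal X}(\bS)\cap\D$, and on this set $a_{ij}=a^{\bS}_{ij}$ and $b=b^{\bS}$. Hence $\D$ is the union of the finitely many polyhedra $P(\bS)$.
\end{lemma}

\section{Problem Formulation and Safety Conditions}\label{sec:conditions}
We recall the verification problem and then give the exact conditions, first for a given policy and then for the existence of one.

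\subsection{Problem Formulation}
\begin{problem}[\cite{zwvc}]\label{prob}
Decide whether (i) $\D\subseteq\C$ and (ii) $\D$ is positive invariant under some policy.
\end{problem}

A policy without trajectories would satisfy (ii) vacuously. We therefore call $b$ a \emph{valid CBF} if (i) and (ii) hold and $\D$ is also viable.

\subsection{Exact Conditions for Safety}
\begin{definition}\label{def:inward}
A vector $v$ is \emph{inward} at $x\in\D$ if there is an $\bS$ with $x\in P(\bS)$ such that $\nabla\ell^Tv\ge0$ for every $\ell\in\mathcal L(\bS)$ that vanishes at $x$.
\end{definition}

Suppose that $b(x)=0$, as is the case on $\partial\D$. By Lemma~\ref{lem:pieces}, $v$ is inward at $x$ exactly when some $\bS\in\bS(x)$ satisfies
\begin{equation}\label{eq:cond}
\begin{aligned}
(\overline{\mathbf W}_{i-1}(\bS)W_{ij})^Tv&\ge0&&\text{for }(i,j)\in\bT(x)\cap\bS,\\
(\overline{\mathbf W}_{i-1}(\bS)W_{ij})^Tv&\le0&&\text{for }(i,j)\in\bT(x)\setminus\bS,\\
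\overline W(\bS)^Tv&\ge0 .
\end{aligned}
\end{equation}
These are conditions (7)--(9) of \cite{zwvc}. We need only two facts about them. The first yields necessity and the second sufficiency.

\begin{lemma}\label{lem:inward}
Let $p\in\D$.
\begin{enumerate}
\item[(a)] If $x_k\in\D$, $t_k\downarrow0$ and $(x_k-p)/t_k\to v$, then $v$ is inward at $p$. In particular, every vector is inward at an interior point of $\D$.
\item[(b)] If $v$ is inward at $p$, and $p$ is a point of $\D$ nearest to $z$, then $(z-p)^Tv\le0$.
\end{enumerate}
\end{lemma}

For each $z\in\R^n$ fix a nearest point $\pi(z)\in\D$, breaking ties arbitrarily, and put $d(z)=|z-\pi(z)|$. An \emph{inward selection} is a map $p\mapsto u_p$ from $\D$ to $\U$, bounded on bounded sets, such that
\[
v_p=f(p)+g(p)u_p
\]
is inward at $p$ for every $p\in\D$. The next lemma is the main step.

\begin{lemma}\label{lem:invariant}
If $f$ and $g$ are locally Lipschitz and $p\mapsto u_p$ is an inward selection, then $\D$ is positive invariant under the policy $\mu(z)=u_{\pi(z)}$.
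\end{lemma}

This policy can be discontinuous. As in \cite[Definition~1]{zwvc}, invariance concerns all of its trajectories and does not assert that one starts at every state. Safe trajectories from every state are supplied by the following discrete version of the same estimate. It is used only for viability and for closed loops that are not Lipschitz.

\begin{lemma}\label{lem:viable}
If there is an inward selection, then $\D$ is viable.
\end{lemma}

A given policy is the special case of a system without inputs.

\begin{proposition}[cf.\ {\cite[Lemma~2]{zwvc}}]\label{prop:fixed}
Suppose that $F=f+g\mu$ is continuous and that solutions of $\dot x=F(x)$ are unique in forward time. Then $\D$ is positive invariant under $\mu$ if and only if, at every $x\in\partial\D$, some $\bS\in\bS(x)$ satisfies \eqref{eq:cond} with $v=F(x)$.
\end{proposition}

For the existence of a policy we make the following assumption.

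\begin{assumption}\label{ass}
The maps $f$ and $g$ are locally Lipschitz. For each bounded set $B\subseteq\{b=0\}$ there is an $R$ with this property: if $x\in B$ and some $u\in\U$ makes $f(x)+g(x)u$ inward at $x$, then some $u\in\U$ with $|u|\le R$ does so.
\end{assumption}

The bound $R$ exists if $\U$ is bounded, if $g$ is constant, or if $\D$ is positive invariant under some continuous policy (Section~\ref{sec:bound}). All four benchmark systems of \cite{zwvc} have constant $g$ or no input.

\begin{proposition}[cf.\ {\cite[Proposition~1]{zwvc}}]\label{prop:valid}
Under Assumption~\ref{ass}, $b$ is a valid CBF if and only if
\begin{enumerate}
\item[(i)] at every $x$ with $b(x)=0$, some $\bS\in\bS(x)$ and $u\in\U$ satisfy \eqref{eq:cond} with $v=f(x)+g(x)u$;
\item[(ii)] $\overline{\mathcal X}(\bS)\cap\D\subseteq\C$ for every $\bS$.
\end{enumerate}
More precisely, (i) holds if and only if $\D$ is viable and positive invariant under some policy, and (ii) holds if and only if $\D\subseteq\C$.
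\end{proposition}

In \cite{zwvc}, condition (i) is indexed by ``complete'' collections of activation sets. We take these to be the collections $\bS(x)$, as the proof there does.

\section{Verification Algorithm}\label{sec:verification}
The algorithm of \cite{zwvc} splits the zero set of $b$ into finitely many cells and searches each cell for a counterexample. We describe the cells and the tests, and then state the main theorem.

\subsection{Enumeration of Cells}
For a collection $Z$ of activation sets, let $E(Z)=\{x:b(x)=0,\ \bS(x)=Z\}$. The nonempty cells $E(Z)$ partition $\{b=0\}$. Let $\mathcal V$ be any list that contains every $Z$ with a nonempty cell, such as the list defined in \cite[Section~4.1]{zwvc}. How it is computed plays no role in the proof.

\subsection{Verifying Safety of Each Cell}
On $E(Z)$ the set $\bT(x)$ is constant, since it consists of the neurons that lie in some but not all members of $Z$. For $\bS\in Z$ we can therefore write \eqref{eq:cond} as $Q_{\bS}v\ge0$, with a matrix $Q_{\bS}$ that is constant on the cell. Put
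\[
\Theta_{\bS}(x)=\begin{pmatrix}-Q_{\bS}\,g(x)\\ A\end{pmatrix},\qquad
\Lambda_{\bS}(x)=\begin{pmatrix}Q_{\bS}f(x)\\ c\end{pmatrix}.
\]
The tests are as follows.
\begin{enumerate}
\item[(V1)] There are no $Z\in\mathcal V$, $x\in E(Z)$ and vectors $y_{\bS}\ge0$ such that $y_{\bS}^T\Theta_{\bS}(x)=0$ and $y_{\bS}^T\Lambda_{\bS}(x)<0$ for all $\bS\in Z$.
\item[(V2)] There are no $Z\in\mathcal V$ and $x\in E(Z)$ with $h(x)<0$.
\item[(V3)] Each connected component of $\R^n\setminus\C$ contains a point at which $b<0$.
\end{enumerate}
Tests (V1) and (V2) are those of Lemma~3 (for $|Z|=1$) and Lemma~4 (for $|Z|>1$) of \cite{zwvc}. As printed, those lemmas confine $x$ to interiors of activation regions, which leaves out the corners. We include the corners, as the nonlinear programs in \cite[Section~A.8]{zwvc} do. Test (V3) is missing from \cite{zwvc}. Once (V2) holds, it takes one evaluation of $b$ per component.

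\begin{theorem}[cf.\ {\cite[Theorem~2]{zwvc}}]\label{thm:main}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] (V1) holds if and only if $\D$ is viable and positive invariant under some policy;
\item[(b)] (V2) and (V3) hold if and only if $\D\subseteq\C$.
\end{enumerate}
Thus a network that passes the tests meets both requirements of Problem~\ref{prob}, and every valid CBF passes them.
\end{theorem}

\section{Examples}\label{sec:examples}
This section shows that each hypothesis added to the statements of \cite{zwvc} is needed. Let $\beta(s)=\sigma(s+1)-1$. This one-neuron network equals $s$ near zero and is nonnegative exactly when $s\ge0$.

\medskip\noindent\textbf{Irregular closed loop:}
Take $\dot x=u$, $\U=\R$ and $b=\beta$, so that \eqref{eq:cond} reads $\mu(0)\ge0$. The continuous policy $\mu(x)=-2\sqrt{|x|}$ satisfies this, yet it has the trajectory $x(t)=-t^2$. The policy with $\mu(0)=1$ and $\mu=-1$ elsewhere also satisfies it and has unique trajectories, one of which is $x(t)=-t$. So Proposition~\ref{prop:fixed} needs both uniqueness and continuity. Taking $f(x)=-2\sqrt{|x|}$ and $g=0$ shows that continuity cannot replace the Lipschitz condition in Assumption~\ref{ass}.

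\medskip\noindent\textbf{Unbounded inputs:}
Take $\U=\R$, $b(x)=h(x)=\beta(x_2)$ and
\[
\dot x_1=1,\qquad \dot x_2=-2x_1+(x_2+x_1^2)u .
\]
At $(x_1,0)$, condition \eqref{eq:cond} reads $-2x_1+x_1^2u\ge0$. It is met by $u=2/x_1$ if $x_1\neq0$, and by every $u$ if $x_1=0$. All three tests pass. However, $g$ vanishes along the curve $x(t)=(t,-t^2)$, which is therefore a trajectory under every policy. It starts in $\D$ and leaves at once. So the bound in Assumption~\ref{ass} is needed even for polynomial dynamics. Unavoidable blow-up of safe inputs for smooth CBFs is studied in \cite{alyaseen}.

\medskip\noindent\textbf{Enclosed obstacle:}
Take $f=g=0$, $b=\beta$ and $h(x)=(x-2)^2-1$. Then (V1) and (V2) hold, but $2\in\D\setminus\C$. So (V3) is needed.

\section{Conclusion}\label{sec:conclusion}
This paper gave a direct proof of the exact safety conditions for ReLU NCBFs and of the correctness of the associated tests. The conditions are necessary because a trajectory in $\D$ visits one polyhedron at arbitrarily small times. They are sufficient because a segment in $\D$ that starts at a nearest point cannot approach the state. Both arguments use only that $\D$ is a finite union of closed polyhedra, so they apply equally to other continuous piecewise affine activations with finitely many pieces.

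\appendix
\section{Supplementary Material}\label{sec:supp}
We prove the statements in the order in which they appear, and then check the three cases of Assumption~\ref{ass}. The implication from the tests to Problem~\ref{prob}, which is the assertion of \cite[Theorem~2]{zwvc}, does not use Sections~\ref{sec:pf-viable} and~\ref{sec:pf-fixed}.

\subsection{Proof of Lemma \ref{lem:pieces}}
Fix $x$. Suppose that the original and frozen networks have the same pre-activations in layer $i$, as they do for $i=1$. Then the signs that $\bS$ prescribes in this layer hold for one network if and only if they hold for the other. When they hold, the outputs of the layer agree, and hence so do the next pre-activations (or the final outputs, if $i=L$). By induction, $x$ activates $\bS$ if and only if all the $a^{\bS}_{ij}(x)$ have the prescribed signs, and in that case the two networks agree at $x$. This gives the first claim. The second follows because every point activates some set. \qed

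\subsection{Proof of Lemma \ref{lem:inward}}
(a) Some $P(\bS)$ contains infinitely many $x_k$, and hence their limit $p$. If $\ell\in\mathcal L(\bS)$ vanishes at $p$, then $\nabla\ell^T(x_k-p)=\ell(x_k)\ge0$ for these $k$. Divide by $t_k$ and pass to the limit. At an interior point, take $x_k=p+t_kv$.

(b) Take $\bS$ from Definition~\ref{def:inward}. Each $\ell\in\mathcal L(\bS)$ is either positive at $p$, or zero at $p$ and nondecreasing along $v$. So $p+\tau v\in P(\bS)\subseteq\D$ for small $\tau>0$. Since $p$ is nearest to $z$,
\[
0\le|z-p-\tau v|^2-|z-p|^2=-2\tau(z-p)^Tv+\tau^2|v|^2 .
\]
Divide by $\tau$ and let $\tau\downarrow0$. \qed

\subsection{Proof of Lemma \ref{lem:invariant}}
Let $x(\cdot)$ be a trajectory under $\mu$ on $[0,T]$ with $x(0)\in\D$. Since $d(x(t))\le|x(t)-x(0)|$, all the points $x(t)$ and $p=\pi(x(t))$ lie in one ball. On that ball $f$ and $g$ are Lipschitz and $u_p$ is bounded. So there is a constant $K$ such that, for almost every $t$,
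\begin{equation}\label{eq:lip}
|\dot x-v_p|=|f(x)-f(p)+(g(x)-g(p))u_p|\le K|x-p| .
\end{equation}
The function $\rho(t)=d(x(t))^2$ is absolutely continuous, because $d$ is $1$-Lipschitz. Fix $t\in(0,T)$ at which $x$ and $\rho$ are differentiable and \eqref{eq:lip} holds, and fix $p=\pi(x(t))$. The function $s\mapsto|x(s)-p|^2-\rho(s)$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. By Lemma~\ref{lem:inward}(b) and \eqref{eq:lip},
\[
\dot\rho=2(x-p)^T\dot x\le2(x-p)^T(\dot x-v_p)\le2K\rho .
\]
Thus $e^{-2Kt}\rho(t)$ is nonincreasing. It is nonnegative and starts at zero, so $\rho\equiv0$. \qed

\subsection{Proof of Lemma \ref{lem:viable}}\label{sec:pf-viable}
Fix $x_0\in\D$. Let $M\ge1$ bound $|u_p|$ and $|v_p|$ for all $p\in\D$ with $|p-x_0|\le2$. Put $T=1/M$ and, for an integer $N\ge1$, put $\tau=T/N$. Define
\[
z_0=x_0,\qquad p_k=\pi(z_k),\qquad z_{k+1}=z_k+\tau v_{p_k}\qquad(0\le k<N).
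\]
By induction, $|z_k-x_0|\le k/N$ and $|p_k-x_0|\le2|z_k-x_0|\le2$. Lemma~\ref{lem:inward}(b) gives
\[
d(z_{k+1})^2\le|z_k-p_k+\tau v_{p_k}|^2\le d(z_k)^2+N^{-2},
\]
so $d(z_k)^2\le1/N$ for all $k\le N$. Let $p^N$ and $u^N$ be the step functions equal to $p_k$ and $u_{p_k}$ on $[k\tau,(k+1)\tau)$. The polygon through the points $z_k$ is
\begin{equation}\label{eq:euler}
z^N(t)=x_0+\int_0^t\bigl(f(p^N)+g(p^N)u^N\bigr)\,ds .
\end{equation}
It is $M$-Lipschitz, and $|z^N-p^N|\le N^{-1}+N^{-1/2}$.

By the Arzel\`a--Ascoli theorem, along a subsequence $z^N$ and $p^N$ converge uniformly to a curve $x(\cdot)$, which lies in $\D$. Along a further subsequence, $u^N$ converges weakly in $L^2[0,T]$ to some $u$. Closed convex subsets of $L^2$ are weakly closed, so $u(t)\in\U$ and $|u(t)|\le M$ almost everywhere. Since $f(p^N)\to f(x)$ and $g(p^N)\to g(x)$ uniformly, the limit of \eqref{eq:euler} shows that $x(\cdot)$ is a trajectory from $x_0$ with input $u$. \qed

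\subsection{Proof of Proposition \ref{prop:fixed}}\label{sec:pf-fixed}
Suppose that $\D$ is positive invariant, and let $p\in\partial\D$. Since $F$ is continuous, Peano's theorem gives a $C^1$ solution starting at $p$. It stays in $\D$ and has initial velocity $F(p)$, so $F(p)$ is inward by Lemma~\ref{lem:inward}(a).

Conversely, suppose that $F$ is inward on $\partial\D$, and hence on all of $\D$. For the system with $(f,g)$ replaced by $(F,0)$, any constant input is an inward selection. If $F$ is locally Lipschitz, Lemma~\ref{lem:invariant} finishes the proof. In general, suppose that a solution has $x(0)\in\D$ and $x(t_1)\notin\D$, and let $t_0$ be its last time in $\D$ before $t_1$. Lemma~\ref{lem:viable} gives a solution from $x(t_0)$ that stays in $\D$ for a positive time, which contradicts uniqueness. \qed

\subsection{Proof of Proposition \ref{prop:valid}}
By Lemma~\ref{lem:pieces}, (ii) is equivalent to $\D\subseteq\C$.

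Suppose that (i) holds. Where $b(p)=0$, the inputs in $\U$ that give an inward velocity form a nonempty finite union of closed polyhedra; let $u_p$ be one of least norm. Where $b(p)>0$, let $u_p$ be a fixed element of $\U$. By Assumption~\ref{ass} and Lemma~\ref{lem:inward}(a), this is an inward selection. Lemma~\ref{lem:invariant} gives the policy, and Lemma~\ref{lem:viable} gives viability.

Conversely, suppose that $\D$ is viable and $b(p)=0$. Take a trajectory in $\D$ from $p$ with bounded input $u$. The averages $t^{-1}\int_0^tu(s)\,ds$ are bounded and lie in the closed convex set $\U$, so they converge to some $\bar u\in\U$ along a sequence $t_k\downarrow0$. By continuity of $f$ and $g$, we have $(x(t_k)-p)/t_k\to f(p)+g(p)\bar u$. This vector is inward by Lemma~\ref{lem:inward}(a), which proves (i). \qed

\subsection{Proof of Theorem \ref{thm:main}}
(a) Farkas' lemma \cite[Section~7.3]{schrijver} states that a system $\Theta u\le\Lambda$ has no solution if and only if some $y\ge0$ satisfies $y^T\Theta=0$ and $y^T\Lambda<0$. For $x\in E(Z)$ and $\bS\in Z$, the system $\Theta_{\bS}(x)u\le\Lambda_{\bS}(x)$ says that $u\in\U$ and that $v=f(x)+g(x)u$ satisfies \eqref{eq:cond}. So vectors $y_{\bS}$ as in (V1) exist for all $\bS\in Z$ exactly when condition (i) of Proposition~\ref{prop:valid} fails at $x$. The cells cover $\{b=0\}$, so (V1) is equivalent to that condition, and the proposition applies.

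(b) The inclusion $\D\subseteq\C$ means that $b<0$ on $\R^n\setminus\C$, which implies (V2) and (V3). Conversely, (V2) says that the continuous function $b$ has no zero on $\R^n\setminus\C$. Its sign is then constant on each component, and it is negative by (V3). \qed

\subsection{Details on Assumption \ref{ass}}\label{sec:bound}
If $\U$ is bounded, the bound $R$ is immediate.

If $g$ is constant, only finitely many matrices $\Theta=\Theta_{\bS}(x)$ occur, and the vectors $\Lambda=\Lambda_{\bS}(x)$ are bounded for $x\in B$. Let $u$ be the least-norm solution of a feasible system $\Theta u\le\Lambda$, and let $J$ be its set of tight rows. Then $u$ minimizes the norm on the affine space $\{u':\Theta_Ju'=\Lambda_J\}$ locally, and hence globally. So $u=\Theta_J^{+}\Lambda_J$, where $\Theta_J^+$ is the pseudoinverse, or $u=0$ if $J$ is empty. There are finitely many matrices $\Theta_J^+$, so these inputs are bounded on $B$.

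If $\D$ is positive invariant under a continuous policy $\mu$, then the first paragraph of Section~\ref{sec:pf-fixed}, which does not use uniqueness, shows that $\mu(x)$ gives an inward velocity at each $x\in\partial\D$. At interior points every input does. Hence $R=\sup_{x\in B}|\mu(x)|$ works.

\end{document}
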